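# Robust Sparse Regression with Nearly Isotropic Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the model $y^*=X^*\beta^*+\eta$, where $\beta^*\in\mathbb R^d$ is $k$-sparse, the rows of $X^*$ are iid with unknown covariance $\Sigma$, and an adversary replaces an $\varepsilon$-fraction of the samples. Liu and Novikov estimate $\beta^*$ in polynomial time from $\tilde O(k^2/\varepsilon)$ samples when $\Sigma$ has bounded condition number. We ask whether it is enough for the design to be well conditioned on sparse vectors, as it is for the Lasso. We give a negative answer in the low-degree model.

For all constants $\gamma,\varepsilon>0$ and $C$, we construct designs that have Gaussian moment norms, up to a factor $1\pm o(1)$, in every $k^{2-\gamma}$-sparse direction. Their condition number is at most $k^\gamma$, and their off-diagonal covariances are at most $k^{-1+\gamma}$. Yet, given $k^C$ corrupted samples, polynomials of degree $k^{\Omega(1)}$ cannot tell whether $y$ depends on $X$, however small the noise is. For Gaussian designs we prove the same with $k^{4-O(\gamma)}$ samples.

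The bound on the covariances is nearly optimal: if they are $O(1/k)$, then $O(k^2\log d)$ samples suffice in polynomial time for small constant $\varepsilon$. For our designs, $O(k\log d)$ samples suffice if only responses are corrupted, or if time is unlimited.

## 1 Introduction

In sparse linear regression we observe $y_i^*=\langle X_i^*,\beta^*\rangle+\eta_i$ for $i\in[n]$ and want to estimate the $k$-sparse vector $\beta^*\in\mathbb R^d$. The classical guarantees look at the design only in approximately sparse directions. For example, the Lasso needs normalized columns and a *restricted eigenvalue condition* [BRT09], and the operator norm of the covariance $\Sigma$ plays no role. This is important because even weak common factors make $\|\Sigma\|$ grow with the dimension.

Outliers in the responses do not change this picture. Dalalyan and Thompson [DT19] showed that the $\ell_1$-penalized Huber estimator is nearly optimal for Gaussian designs under a restricted eigenvalue condition alone. They named contaminated designs as the next case to study.

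The algorithms that tolerate a constant fraction of corrupted *covariates* assume more. The first ones needed $\Sigma$ to be the identity or a sparse matrix [BDLS17, LSLC20]. Liu and Novikov [LN24] allow any unknown $\Sigma$ with condition number $\kappa(\Sigma)\le O(1)$. For noise of scale $\sigma$ they obtain error $O(\sigma\sqrt\varepsilon)$ from $\tilde O(k^2/\varepsilon)$ samples under mild moment assumptions. If the fourth moment is certifiably bounded, they obtain error $O(\sigma\varepsilon^{3/4})$ from $\tilde O(k^4/\varepsilon^3)$ samples. Their analysis takes place on the *elastic ball*
$$\mathcal E_k=\{w:\|w\|\le1,\ \|w\|_1\le\sqrt k\},$$
but their assumptions concern all of $\mathbb R^d$. It is natural to hope that assumptions on $\mathcal E_k$ would do, perhaps with a larger polynomial number of samples.

Known lower bounds leave room for this. For isotropic Gaussian designs there is evidence that $k^2$ samples are needed [BB20, LN24]. For unknown $\Sigma$, the Statistical Query bound of [LN24], which builds on [DKS19, DKKPP22], reaches $k^4$ samples. However, it only excludes error $o(\sigma\sqrt\varepsilon)$, which is far below the noise level. In dense regression with ill-conditioned Gaussian designs, Adil, Błasiok, Chen and Sridharan [ABCS26] gave low-degree evidence that nontrivial estimation needs about $\min\{d\varepsilon^2\kappa^2,\varepsilon^2d^2\}$ samples.

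We know of no earlier result that excludes error $O(\sigma)$ with $n\gg k^2$ samples for designs that are sub-Gaussian and well conditioned on sparse vectors.

### 1.1 Results

We use the model of [LN24] with Gaussian noise. This is a special case of their oblivious noise, so our lower bounds apply to their model.

**Definition 1.1 (Robust sparse regression).** Let $\mathcal D$ be a distribution on $\mathbb R^d$ with mean zero and covariance $\Sigma$, and let $\beta^*$ be $k$-sparse. Draw iid $X_1^*,\dots,X_n^*\sim\mathcal D$ and set $y^*=X^*\beta^*+\eta$, where $\eta\sim N(0,\sigma^2\mathrm{Id})$ is independent of $X^*$. An instance is any pair $(X,y)$ that agrees with $(X^*,y^*)$ in at least $(1-\varepsilon)n$ rows.

The following condition is a strong form of restricted isometry. We write $m_q$ for the $L_q$ norm of an $N(0,1)$ variable.

**Definition 1.2.** The design $\mathcal D$ is *$(K,\delta)$-regular* if $\Sigma\succeq\frac12\mathrm{Id}$ and, for every $K$-sparse unit vector $w$ and every even $q\ge2$,
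$$(1-\delta)\,m_q\le\big(\mathbb E_{x\sim\mathcal D}\langle x,w\rangle^q\big)^{1/q}\le(1+\delta)\,m_q .$$
Its *coherence* is $\mu(\Sigma)=\max_{i\ne j}|\Sigma_{ij}|$.

We measure hardness by low-degree polynomials [Hop18, KWB19]. All asymptotics are as $k\to\infty$.

**Definition 1.3.** A class $\mathcal C$ of designs is *hard for degree $D$*, with parameters $n,\varepsilon,\sigma$, if there are distributions $\mathbb P$ and $\mathbb Q$ of $(X,y)$ with the following properties.

1. $\mathbb P$ is a mixture of regression models. Each component has a $k$-sparse unit vector $\beta^*$ and iid triples $(X_i^*,X_i,y_i)$. Here $y_i=\langle X_i^*,\beta^*\rangle+\eta_i$, the noise $\eta_i\sim N(0,\sigma^2)$ is independent of $X_i^*$, and $\Pr[X_i\ne X_i^*]\le\varepsilon/2$. With probability $1-o(1)$ over the component, the law of $X_i^*$ is in $\mathcal C$.
2. Under $\mathbb Q$, the vector $y\sim N(0,(1+\sigma^2)\mathrm{Id})$ is independent of $X$.
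3. Uniformly over polynomials $T(X,y)$ of degree at most $D$ in $X$,
$$|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|\le o(1)\cdot\sqrt{\mathrm{Var}_{\mathbb Q}T}.$$

For the classes below and $\sigma\le1/10$, any estimator with error at most $1/20$ yields a test between $\mathbb P$ and $\mathbb Q$ (Lemma D.1). Property 3 is standard evidence that no efficient test exists. It is not a proof of that, and the low-degree heuristic has known exceptions, for example [JV26]. Our theorems are unconditional statements about polynomials.

#### 1.1.1 Hardness at every polynomial sample size

**Theorem 1.4.** *Fix $\gamma\in(0,\frac14]$, $\varepsilon\in(0,\frac12)$ and $C\ge1$. There is $c>0$ such that the following holds for $d=k^2$, all $n\le k^C$ and all $\sigma>0$. The class of $(k^{2-\gamma},k^{-\gamma/20})$-regular designs with*
$$\kappa(\Sigma)\le k^\gamma\qquad\text{and}\qquad\mu(\Sigma)\le k^{-1+\gamma}$$
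*is hard for degree $k^c$.*

Compared with the $k^4$ lower bound of [LN24], the sample exponent is now arbitrary. The excluded error is a constant fraction of $\|\beta^*\|$ in place of $o(\sigma\sqrt\varepsilon)$. Since $\sigma$ is arbitrary, this is evidence against every error bound proportional to $\sigma$, whatever its dependence on $k$, $d$ and $\varepsilon$. The price is a condition number $k^\gamma$, of which sparse vectors see nothing.

**Remark 1.5.** Liu and Novikov expect that moment bounds without sum-of-squares certificates do not suffice for error $o(\sigma\sqrt\varepsilon)$; see also [HL19]. By (E.1) below, the $L_q$ norms of our designs on $\mathcal E_k$ are at most $(1+o(1))m_q$ for all even $q$. So if the assumptions are imposed only on the elastic ball, Theorem 1.4 supports their expectation already for constant error. It does not settle the case $\kappa(\Sigma)\le O(1)$.

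**Remark 1.6.** The construction extends to any $d\ge k^2$ by appending independent $N(0,1)$ coordinates. Letting the constants vary slowly with $k$ gives instances with $\varepsilon=o(1)$, $\kappa(\Sigma)=k^{o(1)}$ and $n=k^{\omega(1)}$ that are hard for every polylogarithmic degree.

#### 1.1.2 Gaussian designs

For Gaussian designs we obtain a quartic bound, and $\varepsilon$ may be polynomially small.

**Theorem 1.7.** *Fix $\gamma\in(0,\frac14]$. There is $c>0$ such that the following holds for $d=k^2$, all $\varepsilon\in[k^{-1/3},\frac12)$, all $n\le\varepsilon^6k^{4-3\gamma}$ and all $\sigma>0$. The class of Gaussian $(\varepsilon^2k^{2-\gamma},k^{-\gamma/20})$-regular designs with*
$$\kappa(\Sigma)\le k^\gamma/\varepsilon^2\qquad\text{and}\qquad\mu(\Sigma)\le k^{-1+\gamma}/\varepsilon$$
*is hard for degree $k^c$.*

For constant $\varepsilon$ and bounded condition number, going from $k^2$ to $k^4$ samples improves an error that is already small. Under restricted isometry alone, Theorem 1.7 indicates that nearly $k^4$ samples are needed even for constant error.

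**Remark 1.8.** Theorem B.3 of [LN24] is stated for general $\kappa(\Sigma)$ with no condition linking it to $\varepsilon$. Its strong convexity step needs the error radius to be a small multiple of $\sigma$. For the bound $\sigma\sqrt{\varepsilon\kappa(\Sigma)}$, it should therefore be read with the condition $\varepsilon\kappa(\Sigma)\lesssim1$, which also appears in [ABCS26]. Our instances lie outside this range.

#### 1.1.3 Upper bounds

The next statement locates the source of the hardness. Its proof uses standard ideas, in the spirit of [BDLS17, KP19].

**Proposition 1.9.** *There are absolute constants $\varepsilon_0,C_1>0$ such that the following holds for every $(400k,1)$-regular design and $\varepsilon\le\varepsilon_0$. With probability at least $0.9$, one can find $\hat\beta$ with $\|\Sigma^{1/2}(\hat\beta-\beta^*)\|\le O(\sigma)$*

1. *in exponential time, if $n\ge C_1k\log d$;*
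2. *in polynomial time, if $n\ge C_1k\log d$ and only responses are corrupted;*
3. *in polynomial time, if $n\ge C_1k^2\log d$ and $\varepsilon(1+k\mu(\Sigma))\le\varepsilon_0$.*

By the first two parts, the obstacle in our theorems is computational and comes from the corrupted covariates. By the third, the coherence exponent $-1$ in Theorem 1.4 is optimal. Together with Theorem 1.7, it also places the threshold at $\varepsilon k\mu(\Sigma)\approx1$, up to a factor $k^\gamma$, for Gaussian designs with $C_1k^2\log d\le n\le\varepsilon^6k^{4-3\gamma}$.

## 2 Techniques

Our observed covariates follow a weak factor model
$$X_i=G_i+\xi Wf_i .$$
Here $G_i\sim N(0,\mathrm{Id})$, the factor vector $f_i$ has dimension $L$ slightly below $k^2$, and $W$ is a random $d\times L$ matrix shared by all samples. The scalar $\xi$ is so small that the factors are negligible in sparse directions.

To mask the dependence of $y$ on $X$, the outliers must inflate the variance along $v=\beta^*$. A filtering algorithm would look for this direction, so we hide it in $W$. We plant $W^\top v=a$ with $\xi\|a\|\gg1$. Detecting this is a sparse PCA problem with only $L\ll k^2$ samples, namely the columns of $W$. The same obstacle makes restricted isometry hard to certify [BR13, WBP16, DKWB21]. More regression samples reveal $W$ more precisely, but they add no columns.

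It remains to produce clean samples. Along $v$ we have
$$\langle v,X_i\rangle=\langle v,G_i\rangle+\xi\langle a,f_i\rangle .$$
An algorithm can project away the factors and recover most of $G_i$, so the response must not correlate with $\langle v,G_i\rangle$. We therefore draw a fresh Gaussian $t_i$ and put $y_i=t_i+\eta_i$. We then choose $f_i$ so that, for all but an $\varepsilon$-fraction of the samples,
$$\xi\langle a,f_i\rangle=t_i-\langle v,G_i\rangle .$$
The remaining samples are the outliers. In effect, $f_i$ must encode a prescribed real number. The encoding should be invisible to low-degree polynomials, and a secret *linear* function should decode it.

If $f_i$ is to look Gaussian, we put mass $1-O(\varepsilon)$ at the prescribed value and use the rest to match three Gaussian moments, as in [DKS19, ABCS26]. This hides the value for about $\varepsilon^2L^2$ samples and gives Theorem 1.7. The fourth moment cannot be matched, because the outliers have size $\varepsilon^{-1/2}$.

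For Theorem 1.4 we start from the Gauss–Hermite distribution, as in the "parallel pancakes" of [DKS17]. It matches $m$ Gaussian moments with $m+1$ atoms, but only $p=O(\sqrt{m/\varepsilon})$ of these atoms are needed to carry mass $1-O(\varepsilon)$. Let $P$ be the degree-$p$ polynomial vanishing on them. Moving them to the solutions of $P=s$ encodes a small number $s$, and adjusting the weights keeps the $m$ moments fixed. The square-root saving is analogous to that for probabilistic polynomials of symmetric Boolean functions [AW15].

We hide this distribution along a secret direction in $\mathbb R^M$ and build the factors from monomials of degree at most $p$. Decoding is then linear in about $M^p$ features, while low-degree detection needs $M^{\Omega(m)}$ samples. Since $m/p\to\infty$, we can have both $M^p\le k^{\gamma/16}$ and $M^{\Omega(m)}\ge k^C$.

The two hidden structures share their secrets, so hardness of each separately is not enough. We bound the low-degree advantage jointly, even for polynomials that see $W$ and all the latent vectors.

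Finally, these instances are easy for Statistical Query algorithms, which is why we use a different model from [LN24]. Such an algorithm can estimate the second moments entrywise and then search over all supports at no cost.

## 3 Future Work

Our designs are regular up to sparsity $k^{2-\gamma}$, and we do not know whether regularity up to $O(k^2)$ makes the problem tractable. Iakovidis and Pensia [IP26] show that a $k$-sparse direction of large variance can be efficiently replaced by a $k^{O(\log k)}$-sparse one of comparable variance. This suggests that the critical sparsity lies between $k^2$ and $k^{O(\log k)}$.

It would also be interesting to derive Theorem 1.4 from a standard average-case assumption. The shared secrets prevent a direct hybrid argument. The question of [LN24] on uncertified moments with $\kappa(\Sigma)\le O(1)$ also remains open.

## A Moment Matching

We write $h_j$ for the Hermite polynomials orthonormal under $N(0,1)$, and $h_\alpha$ for their multivariate products. The standard facts we use are collected in Appendix F.

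**Lemma A.1.** *Let $\varepsilon\in(0,\frac12)$ and $m\ge1$. There are a polynomial $P(r)=\prod_{j=1}^p(r-r_j)$ with real roots and $1\le p\le4\sqrt{m/\varepsilon}$, numbers $\tau,R>0$, and a measurable family $(\nu_s)_{s\in\mathbb R}$ of distributions on $[-R,R]$ such that*

1. *every $\nu_s$ matches the first $m$ moments of $N(0,1)$;*
2. *if $|s|\le\tau$, then $\nu_s(\{r:P(r)=s\})\ge1-\varepsilon/4$.*

*Proof.* Let $\nu_0$ be the Gauss–Hermite distribution with $m+1$ atoms (Fact F.1). Let $r_1,\dots,r_p$ be its atoms of absolute value at most $\sqrt{8/\varepsilon}$. By Chebyshev's inequality they have total mass at least $1-\varepsilon/8$. By the spacing bound in Fact F.1,
$$p\le1+\tfrac2\pi\sqrt{8/\varepsilon}\,\sqrt{m+3/2}\le4\sqrt{m/\varepsilon}.$$

The roots of $P$ are simple. So for $s$ near $0$ there are continuous functions $r_j(s)$ with $r_j(0)=r_j$ and $P(r_j(s))=s$. Move each $r_j$ to $r_j(s)$ and leave the other atoms in place. For small $s$ the $m+1$ atoms remain distinct.

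Matching the moments of orders $0,\dots,m$ is then an invertible Vandermonde system in the weights. Its solution is continuous in $s$ and equals the positive weights of $\nu_0$ at $s=0$. Hence, for some $\tau>0$ and all $|s|\le\tau$, it defines a distribution $\nu_s$ that gives the moved atoms mass at least $1-\varepsilon/4$. For $|s|>\tau$ put $\nu_s=\nu_0$. ∎

For Gaussian designs we need the decoder $P(r)=r$ and explicit dependence on $\varepsilon$.

**Lemma A.2.** *There are absolute constants $c_2,C_2>0$ such that for every $\varepsilon\in(0,\frac12)$ there is a measurable family $(\nu_s)_{s\in\mathbb R}$ of finitely supported distributions with the following properties:*

1. *every $\nu_s$ matches the first three moments of $N(0,1)$;*
2. *if $|s|\le c_2\sqrt\varepsilon$, then $\nu_s(\{s\})\ge1-\varepsilon/4$;*
3. *$|\mathbb E_{\nu_s}h_j|\le C_2^j\,\varepsilon^{1-j/2}$ for all $s$ and all $j\ge4$.*

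*Proof.* Put $\varepsilon'=\varepsilon/4$ and $R_0=\sqrt{2/(5\varepsilon')}$. For $|s|\le c_2\sqrt\varepsilon$, take
$$\nu_s=(1-\varepsilon')\delta_s+\varepsilon'\sum_{l\in\{\pm1,\pm2\}}\pi_l\,\delta_{lR_0}.$$
The first property says that $\sum_l\pi_ll^j$, for $j=0,1,2,3$, equals
$$1,\qquad-\frac{(1-\varepsilon')s}{\varepsilon'R_0},\qquad\frac52\big(1-(1-\varepsilon')s^2\big),\qquad-\frac{(1-\varepsilon')s^3}{\varepsilon'R_0^3}.$$
This is a fixed invertible system. Its right side is within $O(c_2)$ of $(1,0,\frac52,0)$, for which the solution is $\pi_l=\frac14$. So the solution is positive if $c_2$ is small. For larger $|s|$ put $\nu_s=\nu_0$.

By Fact F.2, $|\mathbb E_{\nu_s}h_j|\le2^j+\varepsilon'(1+2R_0)^j$, which gives the third property. ∎

## B The Hard Instances

Construction I proves Theorem 1.4, and Construction II proves Theorem 1.7. Constants hidden in $\lesssim$ may depend on $\gamma,\varepsilon,C$ in Construction I, and only on $\gamma$ in Construction II. We always take $k$ sufficiently large.

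### B.1 Parameters

Let $K=k^{2-\gamma}$ in Construction I and $K=\varepsilon^2k^{2-\gamma}$ in Construction II. In both cases $K\ge400k$. Set
$$N=\lceil K\rceil,\qquad\lambda=\frac{\log k}{\sqrt\varepsilon},\qquad\xi^2=\frac{\lambda^2k^{\gamma/4}}{k\sqrt N}.$$
Then
$$\xi^2N\lesssim k^{-\gamma/4}\log^2k,\qquad\xi^2\sqrt N=\frac{k^{-1+\gamma/4}\log^2k}{\varepsilon},\qquad\xi^2d\le\frac{k^{3\gamma/4}\log^2k}{\varepsilon^2}.\tag{B.1}$$

Split $[d]$ into $k$ blocks of size $k$. The vector $v$ has one nonzero entry in each block. Its position is uniform, its value is $\pm k^{-1/2}$ with a uniform sign, and the blocks are independent. Independently, $u$ is uniform in $\{\pm N^{-1/2}\}^N$. We write $\Pi=\mathrm{Id}-vv^\top$, $g=\langle v,G\rangle$ and $z_u=\langle u,z\rangle$.

**Construction I.** Apply Lemma A.1 with a constant $m$ so large that $m\ge64Cp/\gamma$. This is possible because $p\le4\sqrt{m/\varepsilon}$, and it implies $m\ge2p$. Put
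$$M=\lfloor k^{\gamma/(16p)}\rfloor-1,\qquad F=(M+1)^p\le k^{\gamma/16},\qquad L=NF.$$
Draw $\theta$ uniformly from $\{\pm M^{-1/2}\}^M$, independently of $(v,u)$, and write $x_\theta=\langle\theta,x\rangle$. For $z\in\mathbb R^N$ and $x\in\mathbb R^M$ define
$$\Phi(x)=(1,x)^{\otimes p},\qquad f=z\otimes\Phi(x),\qquad a=\frac\lambda\xi\,u\otimes\bigotimes_{j=1}^p(-r_j,\theta).$$
Thus $\xi\langle a,f\rangle=\lambda z_uP(x_\theta)$.

**Construction II.** Use the family from Lemma A.2. There is no $x$ or $\theta$. Put $F=1$, $L=N$, $f=z$ and $a=(\lambda/\xi)u$. Thus $\xi\langle a,f\rangle=\lambda z_u$.

In both constructions $\|a\|$ does not depend on the random choices, and
$$L\lesssim k^{2-15\gamma/16},\qquad\|a\|^2\lesssim k^{1-\gamma/4}\sqrt N.\tag{B.2}$$

### B.2 The two distributions

Under both distributions, one matrix $W\in\mathbb R^{d\times L}$ is shared by all samples, and each observed row is
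$$X=G+\xi Wf.$$
We omit the sample index when describing a single sample.

Under $\mathbb Q$, the matrix $W$ and all vectors $G,z,x$ have independent $N(0,1)$ entries. The responses are $N(0,1+\sigma^2)$, independent of each other and of everything else.

Under $\mathbb P$, we draw the secret $\varsigma=(v,u,\theta)$ and a standard Gaussian matrix $W_0$, and set
$$\beta^*=v,\qquad U=\Pi W_0,\qquad W=U+va^\top.$$
The pair $(\varsigma,W_0)$ determines the mixture component. For each sample, draw independent $t\sim N(0,1)$, $G\sim N(0,\mathrm{Id})$ and $\eta\sim N(0,\sigma^2)$, and continue with fresh randomness as follows.

- **Construction I.** Draw $z\sim N(0,\mathrm{Id})$ and $x^\perp\sim N(0,\mathrm{Id}-\theta\theta^\top)$. Put $s=(t-g)/(\lambda z_u)$, draw $x_\theta\sim\nu_s$, and let $x=x^\perp+x_\theta\theta$. Define $f^*=f\cdot\mathbf 1[\|x^\perp\|^2\le2M]$.
- **Construction II.** Draw $z^\perp\sim N(0,\mathrm{Id}-uu^\top)$. Put $s=(t-g)/\lambda$, draw $z_u\sim\nu_s$, and let $z=z^\perp+z_uu$. Define $f^*=z^\perp+su$.

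The clean row and the response are
$$X^*=tv+\Pi G+\xi Uf^*,\qquad y=t+\eta.\tag{B.3}$$

**Lemma B.1.** *In every component of $\mathbb P$, we have $y=\langle X^*,v\rangle+\eta$ with $\eta$ independent of $X^*$, and $\Pr[X\ne X^*]\le\varepsilon/2$.*

*Proof.* Since $U^\top v=0$, we have $\langle X^*,v\rangle=t$. The noise $\eta$ is not used in the construction of $X^*$. Next,
$$X=\big(g+\xi\langle a,f\rangle\big)v+\Pi G+\xi Uf.$$

In Construction I, it follows that $X=X^*$ whenever $P(x_\theta)=s$ and $\|x^\perp\|^2\le2M$. Since $\lambda,M\to\infty$ and $\tau$ is fixed, this fails with probability at most $\varepsilon/4+o(1)$.

In Construction II, $X=X^*$ whenever $z_u=s$. This fails with probability at most $\varepsilon/4+\Pr[|t-g|>c_2\log k]\le\varepsilon/4+1/k\le\varepsilon/2$. ∎

### B.3 Regularity of the clean design

We index the columns of $U$ by pairs $(l,b)\in[N]\times[F]$.

**Lemma B.2.** *For every secret, with probability $1-o(1)$ over $W_0$:*

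1. *$\|U\|\le3\sqrt d$;*
2. *$\|U^\top w\|^2\lesssim L+N\log k$ for every $K$-sparse unit vector $w$;*
3. *$\big|\sum_{l}U_{i,(l,b)}U_{j,(l,b')}\big|\lesssim\sqrt{N\log k}$ for all $i\ne j$ and $b,b'\in[F]$;*
4. *in Construction II, $\|Uu\|_\infty\lesssim\sqrt{\log k}$.*

*Proof.* The first claim follows from Fact F.4, since $L\le d$. For the second, $U^\top w=W_0^\top\Pi w$, where $\Pi w$ is $2N$-sparse and has norm at most $1$. Apply Fact F.4 to each of the at most $d^{2N}$ submatrices of $W_0$ with $2N$ rows.

The sum in the third claim has $N$ independent terms, each a product of two centered Gaussians of variance at most $1$. Each term has mean at most $|\Pi_{ij}|\le1/k$ in absolute value, and $N/k\le\sqrt N$. Bernstein's inequality and a union bound over the at most $d^2F^2$ choices give the claim.

Finally, the entries of $Uu$ are centered Gaussians of variance at most $1$. ∎

**Lemma B.3.** *On the event of Lemma B.2, the law of $X^*$ belongs to the class in Theorem 1.4 (Construction I) or Theorem 1.7 (Construction II).*

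*Proof.* The vector $tv+\Pi G$ is standard Gaussian. By (B.3) and the triangle inequality, the moment bounds in Definition 1.2 follow once we show
$$\xi\,\|\langle U^\top w,f^*\rangle\|_{L_q}\le k^{-\gamma/20}\,m_q\tag{B.4}$$
for all $K$-sparse unit $w$ and all even $q$.

*Construction I.* Put $\Phi^*=\Phi(x)\mathbf 1[\|x^\perp\|^2\le2M]$, so that $f^*=z\otimes\Phi^*$ and
$$\|\Phi^*\|^2\le(1+R^2+2M)^p\lesssim F.$$
Reshape $U^\top w$ into an $N\times F$ matrix $H$. Then $|\langle U^\top w,f^*\rangle|\le\|H^\top z\|\,\|\Phi^*\|$. The variable $\|H^\top z\|^2$ is a nonnegative combination of squared standard Gaussians, with coefficients summing to $\|U^\top w\|^2$. The triangle inequality in $L_{q/2}$ therefore bounds the $L_q$ norm of $\|H^\top z\|$ by $\|U^\top w\|\,m_q$. By (B.1),
$$\xi^2F\,\|U^\top w\|^2\lesssim\xi^2NF^2\log k\lesssim k^{-\gamma/8}\log^3k,$$
which proves (B.4).

For fixed $x^\perp$, the entries of $\Phi^*$ and $\Phi^*\Phi^{*\top}$ are polynomials of degree at most $2p\le m$ in $x_\theta$. By moment matching, their conditional expectations given $(t,G,z)$ are constants. Hence $f^*$ has mean zero and is uncorrelated with $(t,G)$. Its covariance is $\mathrm{Id}_N\otimes S$, where $S=\mathbb E\,\Phi^*\Phi^{*\top}$ and $\operatorname{Tr}S\lesssim F$. So $X^*$ has mean zero and
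$$\Sigma=\mathrm{Id}+\xi^2U(\mathrm{Id}_N\otimes S)U^\top\succeq\mathrm{Id}.$$
It follows that $\kappa(\Sigma)\lesssim1+\xi^2dF=o(k^\gamma)$. Since $\sum_{b,b'}|S_{bb'}|\le F\operatorname{Tr}S$, we also get
$$\mu(\Sigma)\lesssim\xi^2F^2\sqrt{N\log k}=o(k^{-1+\gamma}).$$

*Construction II.* Here $X^*$ is a linear function of $(t,G,z^\perp)$, so it is a centered Gaussian vector. The vector $f^*$ is Gaussian with covariance $\Lambda=\mathrm{Id}-(1-2/\lambda^2)uu^\top\preceq\mathrm{Id}$. Thus (B.4) follows from $\xi^2\|U^\top w\|^2\lesssim k^{-\gamma/4}\log^3k$.

Put $e=(\xi/\lambda)Uu$. For any $w\in\mathbb R^d$,
$$\langle w,X^*\rangle=\langle\Pi w,G\rangle+t\,\langle w,v+e\rangle-g\,\langle w,e\rangle+\xi\langle U^\top w,z^\perp\rangle,$$
and the four terms are independent. Therefore
$$w^\top\Sigma w\ge\|\Pi w\|^2+\langle w,v+e\rangle^2+\langle w,e\rangle^2\ge\|\Pi w\|^2+\tfrac12\langle w,v\rangle^2\ge\tfrac12\|w\|^2.$$
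Also $\|\Sigma\|^{1/2}\le1+\xi\|U\|$, so $\kappa(\Sigma)=o(k^\gamma/\varepsilon^2)$ by (B.1).

Finally, $\Sigma=\mathrm{Id}+\xi^2U\Lambda U^\top+ve^\top+ev^\top$ and $\xi/\lambda\le k^{-1/2}$. Hence
$$\mu(\Sigma)\lesssim\xi^2\sqrt{N\log k}+\xi^2\log k+\frac{\sqrt{\log k}}k=o\big(k^{-1+\gamma}/\varepsilon\big).\qquad∎$$

## C The Low-Degree Bound

### C.1 A generating function

Let $\mathcal Z$ list the entries of $W$ and of all the vectors $G_i,z_i,x_i$. Put $p=1$ in Construction II. Under both $\mathbb P$ and $\mathbb Q$, each entry of $X$ is the same polynomial in $\mathcal Z$, of degree at most $p+2$. So a polynomial of degree at most $D$ in $X$ can be written as
$$T=\sum_{|\alpha|\le q}T_\alpha(y)\,h_\alpha(\mathcal Z),\qquad q=(p+2)\lfloor D\rfloor.$$
Under $\mathbb Q$, the vector $\mathcal Z$ is standard Gaussian and independent of $y$. Hence $\mathrm{Var}_{\mathbb Q}T\ge\sum_{\alpha\ne0}\mathbb E\,T_\alpha(y)^2$.

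Under $\mathbb P$, the vector $y$ has the same law as under $\mathbb Q$ and is independent of the secret. Define $c_\alpha(\varsigma,y)=\mathbb E_{\mathbb P}[h_\alpha(\mathcal Z)\mid\varsigma,y]$. For two independent secrets $\varsigma,\varsigma'$ put
$$A_j=\sum_{|\alpha|=j}\mathbb E_y\big[c_\alpha(\varsigma,y)\,c_\alpha(\varsigma',y)\big].$$
By the Cauchy–Schwarz inequality,
$$|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|^2\le\mathrm{Var}_{\mathbb Q}T\cdot\sum_{1\le|\alpha|\le q}\mathbb E_y\big(\mathbb E_\varsigma c_\alpha\big)^2=\mathrm{Var}_{\mathbb Q}T\cdot\sum_{j=1}^q\mathbb E_{\varsigma,\varsigma'}A_j.\tag{C.1}$$

Given the secret, $W$ and the $n$ tuples $(G_i,z_i,x_i,y_i)$ are independent. So, as formal power series,
$$\sum_{j\ge0}A_j\omega^j=\Psi_W(\omega)\,\Psi_1(\omega)^n,\tag{C.2}$$
where $\Psi_W$ and $\Psi_1$ are the corresponding series for $W$ alone and for one tuple. We bound them on a complex disc whose radius depends on the overlaps
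$$\rho_v=\langle v,v'\rangle,\qquad\rho_u=\langle u,u'\rangle,\qquad\rho_\theta=\langle\theta,\theta'\rangle.$$

### C.2 The matrix $W$

**Lemma C.1.** *Let $B_W=2|\rho_v|\big(\sqrt L+\|a\|+\|a\|^2|\rho_u|\big)$. If $|\omega|B_W\le1$, then $\Psi_W(\omega)$ converges absolutely and $|\Psi_W(\omega)|\le\exp(2)$.*

*Proof.* Given the secret, the columns of $W$ are independent. Each is standard Gaussian on $v^\perp$, and its component along $v$ is the corresponding entry of $a$. Put $r=\omega\rho_v$, so that $|r|\le\frac12$. By Fact F.3 and Mehler's formula,
$$\Psi_W(\omega)=(1-r^2)^{-L/2}\exp\left(\frac{r\langle a,a'\rangle-r^2\|a\|^2}{1-r^2}\right).$$
The tensor form of $a$ gives $|\langle a,a'\rangle|\le\|a\|^2|\rho_u|$. Hence
$$\log|\Psi_W(\omega)|\le L|r|^2+2|r|\,\|a\|^2|\rho_u|+2|r|^2\|a\|^2\le\tfrac14+1+\tfrac12.\qquad∎$$

### C.3 One sample

**Lemma C.2.** *Let*
$$B_1=\begin{cases}2|\rho_v|+2|\rho_u|+2(1+R)^2\,n^{1/m}|\rho_\theta|&\text{in Construction I},\\[2pt]2|\rho_v|+2C_2^2\,\varepsilon^{-1}\big(1+(n\varepsilon^2)^{1/4}\big)|\rho_u|&\text{in Construction II}.\end{cases}$$
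*If $|\omega|B_1\le1$, then $\Psi_1(\omega)$ converges absolutely and $|\Psi_1(\omega)-1|\le1/n$.*

*Proof.* Write $\psi_j(s)=\mathbb E_{\nu_s}h_j$.

*Construction I.* The components of $G,z,x$ orthogonal to $v,u,\theta$ are standard Gaussian. They are independent of each other and of $(g,z_u,x_\theta,y)$, whose law does not depend on the secret. Fact F.3 gives
$$\Psi_1(\omega)=\sum_{i,l,j\ge0}(\omega\rho_v)^i(\omega\rho_u)^l(\omega\rho_\theta)^j\;\mathbb E_y\,b_{ilj}(y)^2,$$
where
$$b_{ilj}(y)=\mathbb E\big[h_i(g)\,h_l(z_u)\,\psi_j(s)\mid y\big].$$

The pair $(g,z_u)$ is standard Gaussian and independent of $y$. So for fixed $j$ and $y$, the numbers $b_{ilj}(y)$ are the Hermite coefficients of the function $(g,z_u)\mapsto\mathbb E[\psi_j(s)\mid g,z_u,y]$. This function equals $1$ for $j=0$, and it equals $0$ for $1\le j\le m$. For $j>m$ it is bounded by $(1+R)^j$, by Fact F.2. Since $|\omega\rho_v|,|\omega\rho_u|\le1$, Parseval's identity yields
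$$|\Psi_1(\omega)-1|\le\sum_{j>m}\big((1+R)^2|\omega\rho_\theta|\big)^j\le\sum_{j>m}2^{-j}n^{-j/m}\le\frac1n.$$

*Construction II.* The same argument applies with $g$ in place of $(g,z_u)$ and $z_u$ in place of $x_\theta$. By Lemma A.2,
$$|\Psi_1(\omega)-1|\le\sum_{j\ge4}|\omega\rho_u|^j\sup_s\psi_j(s)^2\le\varepsilon^2\sum_{j\ge4}\left(\frac{C_2^2|\omega\rho_u|}\varepsilon\right)^j.$$
The ratio of this geometric series is at most $\frac12\big(1+(n\varepsilon^2)^{1/4}\big)^{-1}$, so the right side is at most $1/n$. ∎

### C.4 Putting everything together

*Proof of Theorems 1.4 and 1.7.* Property 1 of Definition 1.3 follows from Lemmas B.1–B.3, and property 2 holds by construction. We prove property 3 for $D=k^c$ with $c=\gamma/(100p)$.

Let $B=B_W+B_1$. By (C.2) and Lemmas C.1 and C.2, the series $\sum_jA_j\omega^j$ converges absolutely and is bounded by $\exp(3)$ whenever $|\omega|B\le1$. Cauchy's estimate gives $|A_j|\le\exp(3)\,B^j$. Therefore
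$$\sum_{j=1}^q\mathbb E|A_j|\le\exp(3)\sum_{j=1}^q\|B\|_{L_q}^j.$$
By (C.1), it suffices to show that $\|B\|_{L_q}=o(1)$.

The variable $k\rho_v$ is a sum of $k$ independent terms in $\{0,\pm1\}$, each nonzero with probability $1/k$. So $\mathbb E\exp(k|\rho_v|)\le\exp(2)$. Together with Khintchine's inequality, this gives
$$\|\rho_v\|_{L_q}\lesssim q/k,\qquad\|\rho_u\|_{L_q}\lesssim\sqrt{q/N},\qquad\|\rho_\theta\|_{L_q}\lesssim\sqrt{q/M}.$$
The overlaps are independent, so by (B.2),
$$\|B_W\|_{L_q}\lesssim q^{3/2}\left(\frac{\sqrt L}k+\frac{\|a\|}k+\frac{\|a\|^2}{k\sqrt N}\right)\lesssim q^{3/2}k^{-\gamma/4}=o(1).$$

In Construction I, we have $n^{1/m}\le k^{\gamma/(64p)}\lesssim M^{1/4}$. Hence
$$\|B_1\|_{L_q}\lesssim qM^{-1/4}\lesssim k^{\gamma/(100p)-\gamma/(64p)}=o(1).$$

In Construction II, the assumptions on $n$ and $\varepsilon$ give $1+(n\varepsilon^2)^{1/4}\le2\varepsilon^2k^{1-3\gamma/4}$. Also $\varepsilon\sqrt N\ge\varepsilon^2k^{1-\gamma/2}$. Hence $\|B_1\|_{L_q}\lesssim qk^{-\gamma/4}=o(1)$.

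None of these bounds depends on $\sigma$. ∎

## D From Estimation to Testing

**Lemma D.1.** *Let $\mathbb P,\mathbb Q$ satisfy properties 1 and 2 of Definition 1.3 with $2n$ samples, for a class of $(2k,o(1))$-regular designs. Let $\sigma\le1/10$, $\varepsilon<1/2$ and $\varepsilon n\to\infty$. Suppose that an estimator achieves $\|\hat\beta-\beta^*\|\le1/20$ with probability at least $0.9$ on $n$-sample instances from this class. Then, with polynomial overhead, one obtains a test that accepts with probability at least $0.9-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.*

*Proof.* Run the estimator on the first $n$ samples, and let $\tilde\beta$ keep the $k$ entries of $\hat\beta$ that are largest in absolute value. Accept if at least half of the other $n$ samples satisfy $|y_i-\langle X_i,\tilde\beta\rangle|\le\frac12$.

Under $\mathbb P$, the first $n$ samples form a valid instance with probability $1-o(1)$. If the estimator succeeds, then $\tilde\beta-\beta^*$ is $2k$-sparse and has norm at most $1/10$. A fresh clean residual then has second moment at most $0.02+o(1)$. By Chebyshev's inequality, a fresh observed sample passes the check with probability at least $0.9-\varepsilon/2\ge0.65$.

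Under $\mathbb Q$, condition on $X$ and on the first $n$ responses. Each remaining sample passes independently with probability at most $\Pr[|N(0,1)|\le\frac12]<0.39$. Hoeffding's inequality completes the proof in both cases. ∎

## E Upper Bounds

In this section we prove Proposition 1.9. Let $c_0=1/102$ and $\varepsilon_0=c_0^2/6400$. For $h\in\mathbb R^d$ put
$$\ell(h)=\frac{\|h\|_1}{20\sqrt k},\qquad\|h\|_*=\|h\|+\ell(h),\qquad Y_i(h)=\langle X_i^*,h\rangle.$$

Sort the coordinates of $h$ by magnitude and cut them into blocks of size $K$. The Euclidean norms of the blocks sum to at most $\|h\|+\|h\|_1/\sqrt K$. So for an integer $K$ and even $q$, every $(K,\delta)$-regular design satisfies
$$\|Y_1(h)\|_{L_q}\le(1+\delta)\,m_q\big(\|h\|+\|h\|_1/\sqrt K\big).\tag{E.1}$$
For $K=400k$ and $\delta=1$, this gives $\|Y_1(h)\|_{L_2}\le2\|h\|_*$ and $\|Y_1(h)\|_{L_4}\le3\|h\|_*$.

**Lemma E.1.** *If $n\ge C_1k\log d$, then with probability at least $0.98$ the following hold for all $h\in\mathbb R^d$ and all $b\in[0,1]^n$ with $\sum_ib_i\le2\varepsilon_0n$:*
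$$\frac1n\sum_i|Y_i(h)|\ge c_0\big(\|h\|-\ell(h)\big)-\frac{c_0}8\|h\|_*,\qquad\frac1n\sum_ib_i|Y_i(h)|\le\frac{c_0}4\|h\|_*.$$

*Proof.* By homogeneity assume $\|h\|_*=1$, so that $\|h\|_1\le20\sqrt k$. If $\ell(h)\le\|h\|$, then Hölder's inequality and $\Sigma\succeq\frac12\mathrm{Id}$ give
$$\mathbb E|Y_1(h)|\ge\frac{\|Y_1(h)\|_{L_2}^3}{\|Y_1(h)\|_{L_4}^2}\ge c_0\|h\|.$$
So $\mathbb E|Y_1(h)|\ge c_0(\|h\|-\ell(h))$ in all cases.

Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. The coordinates of $X_i^*$ are $O(1)$-sub-Gaussian, so symmetrization and contraction give
$$\mathbb E\sup_{\|h\|_1\le20\sqrt k}\Big|\frac1n\sum_i\varphi(Y_i(h))-\mathbb E\varphi(Y_1(h))\Big|\le O\Big(\sqrt{\frac{k\log d}n}\Big).$$
For large $C_1$, Markov's inequality makes this supremum at most $c_0/8$ with probability $0.99$. Taking $\varphi(r)=|r|$ proves the first claim.

For the second, take $\varphi(r)=(|r|-16/c_0)_+$. Then $\varphi(r)\le c_0r^2/64$, so $\mathbb E\varphi(Y_1(h))\le c_0/16$. Hence
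$$\frac1n\sum_ib_i|Y_i(h)|\le2\varepsilon_0\cdot\frac{16}{c_0}+\frac{c_0}{16}+\frac{c_0}8\le\frac{c_0}4.\qquad∎$$

Call weights $w\in[0,1]^n$ *admissible* if $\sum_i(1-w_i)\le\varepsilon n$ and
$$\frac1n\sum_{i\in J}w_i|\langle X_i,h\rangle|\le\frac{c_0}4\|h\|_*\qquad\text{for all }h\text{ and all }J\subseteq[n]\text{ with }|J|\le\varepsilon n.$$

**Lemma E.2.** *On the event of Lemma E.1, let $w$ be admissible and let $\hat\beta$ minimize*
$$\frac1n\sum_iw_i|y_i-\langle X_i,\beta\rangle|+2c_0\,\ell(\beta).$$
*Then $\|\hat\beta-\beta^*\|_*\le O(\|\eta\|_1/n)$.*

*Proof.* Let $h=\hat\beta-\beta^*$. When we pass from $\beta^*$ to $\hat\beta$, the absolute residual of an uncorrupted sample increases by at least $|Y_i(h)|-2|\eta_i|$. That of a corrupted sample decreases by at most $|\langle X_i,h\rangle|$.

Apply Lemma E.1 with $b_i=1-w_i$ on uncorrupted samples and $b_i=1$ on corrupted ones. Together with admissibility, it shows that the loss increases by at least
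$$c_0\big(\|h\|-\ell(h)\big)-\tfrac58c_0\|h\|_*-\tfrac2n\|\eta\|_1.$$
Since $\beta^*$ is $k$-sparse, $\|\hat\beta\|_1-\|\beta^*\|_1\ge\|h\|_1-2\sqrt k\|h\|$. So the penalty increases by at least $2c_0\ell(h)-\frac15c_0\|h\|$. The total increase is nonpositive, and therefore
$$\tfrac7{40}c_0\|h\|+\tfrac38c_0\,\ell(h)\le\tfrac2n\|\eta\|_1.\qquad∎$$

*Proof of Proposition 1.9.* The minimization in Lemma E.2 is a linear program. We have $\|\Sigma^{1/2}h\|\le2\|h\|_*$, and $\|\eta\|_1/n\le100\sigma$ with probability at least $0.99$. So it remains to find admissible weights.

*Part 1.* The indicator of the uncorrupted samples is admissible by Lemma E.1. We search over all $w\in\{0,1\}^n$. Admissibility is checked by enumerating $J$ and the signs of the inner products, and evaluating the dual norm of $\|\cdot\|_*$.

*Part 2.* If $X=X^*$, the all-ones vector is admissible by Lemma E.1.

*Part 3.* By semidefinite programming, find $w\in[0,1]^n$ and a symmetric matrix $\Gamma$ such that
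$$\sum_i(1-w_i)\le\varepsilon n,\qquad\frac1n\sum_iw_iX_iX_i^\top\preceq\Gamma,\qquad\Gamma_{jj}\le5,\qquad|\Gamma_{jl}|\le\frac{\varepsilon_0}{\varepsilon k}\quad(j\ne l).$$
By Bernstein's inequality, with probability at least $0.99$ the matrix $\frac1n\sum_iX_i^*X_i^{*\top}$ is entrywise within $1/k$ of $\Sigma$. In that case this matrix and the indicator of the uncorrupted samples are feasible.

Every feasible solution satisfies $h^\top\Gamma h\le400(\varepsilon_0/\varepsilon)\|h\|_*^2$. By the Cauchy–Schwarz inequality, for $|J|\le\varepsilon n$,
$$\frac1n\sum_{i\in J}w_i|\langle X_i,h\rangle|\le\sqrt{\varepsilon\,h^\top\Gamma h}\le20\sqrt{\varepsilon_0}\,\|h\|_*=\frac{c_0}4\|h\|_*.$$
So $w$ is admissible. ∎

## F Standard Facts

See [Sze75] for Gaussian quadrature and Mehler's formula. See [Ver18] for Fact F.4 and the other concentration inequalities used above.

**Fact F.1 (Gauss–Hermite quadrature).** *The $m+1$ zeros of $h_{m+1}$ are real and simple. They carry a distribution with positive weights that matches the first $2m+1$ moments of $N(0,1)$. Consecutive zeros are at distance at least $\pi/\sqrt{m+3/2}$.*

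The last claim is Sturm's comparison theorem applied to $\chi(r)=h_{m+1}(r)\exp(-r^2/4)$, which satisfies $\chi''+(m+\frac32-\frac{r^2}4)\chi=0$.

**Fact F.2.** *For real $s$, we have $|h_j(s)|\le(1+|s|)^j$. For complex $r$ with $|r|<1$, Mehler's formula states that*
$$\sum_{j\ge0}r^jh_j(s)h_j(s')=(1-r^2)^{-1/2}\exp\left(\frac{2rss'-r^2(s^2+s'^2)}{2(1-r^2)}\right).$$

The first claim follows by expanding $\sqrt{j!}\,h_j(s)=\mathbb E(s+\mathrm ig)^j$ for $g\sim N(0,1)$ and using $|\mathbb Eg^l|\le\sqrt{l!}$.

**Fact F.3.** *Let $w,w'$ be unit vectors, $Y\sim N(sw,\mathrm{Id}-ww^\top)$ and $Y'\sim N(s'w',\mathrm{Id}-w'w'^\top)$. For $|\alpha|=j$ we have $\mathbb Eh_\alpha(Y)=\sqrt{j!/\alpha!}\;w^\alpha h_j(s)$. Consequently,*
$$\sum_{|\alpha|=j}\mathbb Eh_\alpha(Y)\,\mathbb Eh_\alpha(Y')=\langle w,w'\rangle^j\,h_j(s)\,h_j(s').$$

This follows by comparing coefficients in $\mathbb E\exp(\langle r,Y\rangle-\|r\|^2/2)=\exp(s\langle r,w\rangle-\langle r,w\rangle^2/2)$ and applying the multinomial theorem.

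**Fact F.4.** *If $A$ is an $n_1\times n_2$ matrix with iid $N(0,1)$ entries, then for all $r\ge0$,*
$$\Pr\big[\|A\|>\sqrt{n_1}+\sqrt{n_2}+r\big]\le\exp(-r^2/2).$$
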